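# Constrained Maximum Correntropy Filtering Without the Independence Assumption: A Sharp Logarithmic Limit on Gaussian Input Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-size conditions for the constrained maximum correntropy criterion (CMCC) filter have been derived by treating successive input vectors as independent, which is false for a tapped delay line. This paper determines how much memory a real Gaussian input can have before the stability limit changes. We consider filters with at least two free weights and i.i.d. noise independent of the input. The input is stationary and contains an independent finite-memory component with nonsingular covariance, such as a white floor.

If the input correlation at lag $k$ is $o(1/\log k)$, the critical step-size is exactly that of independent inputs with the same covariance. Below it, the mean square deviation (MSD) is bounded for every kernel bandwidth and noise law. Above it, the MSD is unbounded whenever the noise has unbounded support.

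The memory condition is sharp. Take noise of unbounded support, any step-size however small, and a constraint from a class that includes linear phase with three or more taps. We construct a delay-line input with correlation $O(1/\log k)$ and variance at most two for which the MSD is unbounded.

## I. Introduction

Linearly constrained adaptive filters are standard tools in array processing and system identification [1]. To protect them from impulsive noise, Peng et al. [2] replaced the squared error by correntropy and obtained the CMCC algorithm. Proceeding as in the analysis of the constrained least mean square (LMS) algorithm [3], they derived the stability condition

$$0<\eta\le \frac{2}{2\lambda_{\max}+\operatorname{tr}\Upsilon}, \tag{1}$$

where $\Upsilon$ is the input covariance on the constraint subspace and $\lambda_{\max}$ is its largest eigenvalue. The derivation uses steady-state approximations and assumes independent Gaussian input vectors.

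Related analyses of unconstrained correntropy filters give steady-state formulas [4] and sufficient step-size conditions [5], [6]. For white Gaussian regressors and Gaussian noise, the condition in [6] coincides with (1). These analyses also neglect the dependence between the weights and the current input.

For LMS, this dependence matters. Its exact stability limit for independent Gaussian inputs is classical [7] (see [8] for a recent treatment), but a delay line changes that limit, already with two taps [9], [10]. One would expect the same of CMCC. We show instead that its limit survives even power-law memory, and we find where this insensitivity ends.

The contributions are the following:

- First, for Gaussian inputs with a nonsingular finite-memory component and correlation $o(1/\log k)$, we prove that the MSD is bounded below a step-size $\eta_c$ that depends only on $\Upsilon$. For noise of unbounded support, the MSD is unbounded above $\eta_c$ (Theorem 1).
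- Second, we locate $\eta_c$ within a factor of two and show that it exceeds $2\sqrt2$ times the bound (1) (Lemma 1).
- Finally, we show by an example that at correlation $O(1/\log k)$, no positive step-size bound depending only on the covariance is valid (Theorem 2).

The rate $o(1/\log k)$ is Berman's condition from extreme value theory [11]. Our Lyapunov arguments follow the theory of walks with asymptotically zero drift [12], [13], and one supermartingale is borrowed from [14]. The definition of $\eta_c$ uses moment Lyapunov exponents [15]. The main new step is a cancellation between correlated updates (Lemma 2), which makes these tools applicable to a delay line.

Section II recalls the algorithm and defines $\eta_c$. Section III proves the stability theorem, Section IV constructs the example, and Section V concludes. Three proofs are given in the appendices.

## II. CMCC Algorithm and Critical Step-Size

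### A. CMCC Algorithm

Let $d(n)=W^{*T}X(n)+v(n)$ with $X(n)\in\mathbb R^M$. The weights obey $C^TW=f$, where $C$ has full column rank. Put $P=I-C(C^TC)^{-1}C^T$ and $Q=C(C^TC)^{-1}f$. From a deterministic feasible $W(0)$, the algorithm of [2] is

$$W(n)=P\big[W(n-1)+\eta\,\psi\big(d(n)-W^T(n-1)X(n)\big)X(n)\big]+Q,$$

where $\psi(e)=e\exp(-e^2/2\sigma^2)$. With $R=E[X(n)X^T(n)]$, define

$$W_{opt}=W^*+R^{-1}C(C^TR^{-1}C)^{-1}(f-C^TW^*),\qquad \varepsilon_w=W^*-W_{opt}.$$

The weight error $w_n=W(n)-W_{opt}$ lies in the range of $P$. We identify this range with $\mathbb R^D$ and assume $D\ge2$. Writing $x(n)=PX(n)$, we have $w_n=T_n(w_{n-1})$, where

$$T_n(w)=w+\eta\psi(e_n(w))x(n),\qquad e_n(w)=v(n)-(w-\varepsilon_w)^TX(n). \tag{2}$$

The MSD is $E\|w_n\|^2$. The matrix $\Upsilon=PRP$ acts on $\mathbb R^D$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$.

### B. Critical Step-Size

Set $\mu=\eta/(4\sqrt2)$ and $s^2=w^T\Upsilon w$, and define

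$$H_\mu V=\mu\operatorname{tr}\big[(s^2\Upsilon-\Upsilon ww^T\Upsilon)\nabla^2V\big]-(\Upsilon w)^T\nabla V .$$

Homogeneous functions are always taken to be smooth away from the origin.

**Lemma 1.** *For each $\mu>0$ there are a number $\Lambda(\mu)$ and a positive function $V_\mu$, homogeneous of degree five, with $H_\mu V_\mu=\Lambda(\mu)V_\mu$. There is a $\mu_c>0$ such that $\Lambda(\mu)$ has the sign of $\mu-\mu_c$. The number $\eta_c=4\sqrt2\,\mu_c$ satisfies*

$$\frac{4\sqrt2}{\operatorname{tr}\Upsilon-\lambda_D}\le\eta_c\le\frac{4\sqrt2}{\operatorname{tr}\Upsilon-\lambda_1}\qquad\text{and}\qquad\frac{\bar\eta}{2}\le\eta_c\le\bar\eta, \tag{3}$$

*where $\bar\eta$ is the positive root of $\sum_i \bar\eta\lambda_i/(4\sqrt2+\bar\eta\lambda_i)=1$.*

The proof is in Appendix A. Degree five appears because the filter needs about $r^3$ iterations to leave distance $r$, and the MSD weights each of them by $r^2$.

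## III. Convergence Analysis

We use three assumptions.

1. The input is $X(n)=N(n)+Y(n)$. Here $N(n)=\sum_{j=0}^mA_j\xi(n-j)$, the $\xi(n)$ are i.i.d. standard Gaussian vectors, and $\Sigma=\sum_jA_jA_j^T$ is positive definite. The process $Y$ is stationary, zero-mean Gaussian and independent of $\xi$.
2. $\|E[X(k)X^T(0)]\|=o(1/\log k)$ as $k\to\infty$.
3. The noise $v(n)$ is i.i.d. and independent of $(\xi,Y)$. No moments or symmetry are required.

Assumption 1) covers independent inputs and arrays with white sensor noise. It also covers delay lines fed by a finite Gaussian moving average, or by a stationary Gaussian signal whose spectral density is bounded away from zero.

**Theorem 1.** *Under assumptions 1)–3), for every $\sigma>0$, $W^*$ and feasible $W(0)$:*

*(a) if $\eta<\eta_c$, then $\sup_nE\|w_n\|^2<\infty$;*

*(b) if $\eta>\eta_c$ and the noise has unbounded support, then $\sup_nE\|w_n\|^2=\infty$.*

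**Remark:** By (3), the bound (1) can always be multiplied by $2\sqrt2$. For $\Upsilon=\lambda I$, the limit is exactly $4\sqrt2/((D-1)\lambda)$. If $\lambda_1\to\infty$ with the other eigenvalues fixed, as with one strong interferer, $\eta_c$ is of order $\lambda_1^{-1/2}$, while (1) is of order $\lambda_1^{-1}$. A bounded MSD may still be large, so $\eta_c$ is a limit and not a recommended step-size.

### A. Behavior Far from the Optimum

In this subsection $Y$ is an arbitrary fixed sequence, and constants do not depend on it. We write $E_n$ for expectation given all of $Y$ and the past $\{\xi(j),v(j):j\le n\}$. Put

$$\zeta_n=\max_{0\le j<m}\|\xi(n-j)\|,\qquad L=3m+1,$$

with $\zeta_n=0$ if $m=0$.

Fix $\gamma\in(0,1/8]$, and then $\delta>0$ sufficiently small compared with $\gamma$. The symbol $O^*(r^\alpha)$ means $O(r^{\alpha+\delta c_*})$ for an absolute constant $c_*$. A quantity is *negligible* if it decays faster than every power of the large parameter. The letters $c,c'$ denote positive constants that may change from line to line.

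For $X\sim\mathcal N(y,\Sigma)$ and a unit vector $\theta$, let $\phi$ be the density of $\theta^TX$, and set

$$I_1(\theta,y,z)=\phi(z)E[PX\mid\theta^TX=z],\qquad I_2(\theta,y,z)=\phi(z)E[PXX^TP\mid\theta^TX=z].$$

Each $I_j$ is a Gaussian function of $z-\theta^Ty$ times a polynomial of degree $j$ in $(y,z-\theta^Ty)$. Thus $I_j$ and its $z$-derivatives are $O(1+\|y\|^j)$, and their $\theta$-gradients are $O(1+\|y\|^{j+1})$.

For $V$ homogeneous of degree $p\ge1$, define

$$\mathcal L_yV(w)=\sqrt{2\pi}\,\eta\sigma^3\left[\frac{\mu\operatorname{tr}(I_2\nabla^2V)}{\|w\|}-\frac{(\partial_zI_1)^T\nabla V}{\|w\|^2}\right], \tag{4}$$

with $I_2$ and $\partial_z I_1$ evaluated at $(w/\|w\|,y,0)$. This function is homogeneous of degree $p-3$.

**Lemma 2.** *Suppose that $r/2\le\|w_n\|\le2r$, $\zeta_n\le r^\delta$, and $\|Y(k)\|\le r^\delta$ for $n<k\le n+L$. Put $y=Y(n+L)$ and $\vartheta(r)=E\min(1,|v|/r)$. Then, as $r\to\infty$,*

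$$E_n[V(w_{n+L})-V(w_{n+L-1})]=\mathcal L_yV(w_n)+O\big(\vartheta(r)(1+\|y\|^2)r^{p-3}\big)+O^*(r^{p-4}), \tag{5}$$

*and $E_n\|w_{n+L}-w_{n+L-1}\|^2=O^*(r^{-1})$.*

The proof is in Appendix B. Note that $\vartheta(r)\to0$ for every noise law, and that the correlation between different $N(k)$ is absent from the leading term.

Next we sum (5) over long windows. Fix $V$, a sign $\pm$, and constants $c_0,c_1>0$. Call the window $(n,n+K]$ *good* if, with $k$ ranging over it,

$$\max_k\|Y(k)\|\le K^{\delta/3},\qquad \frac1K\sum_k\|Y(k)\|^2\le c_1,\qquad \min_{\|\theta\|=1}\ \pm\frac1K\sum_k\mathcal L_{Y(k)}V(\theta)\ge c_0. \tag{6}$$

Let $K(r)=\lceil r^{3-\gamma}\rceil$. Call time $n$ *regular* if $r=\|w_n\|\ge r_0$, $\zeta_n\le r^\delta$, and $(n,n+K(r)]$ is good. We take $r_0$ large enough that $r^{1-\gamma/4}\le r/2$ and $L<K(r)\le r^3$ for $r\ge r_0$.

**Lemma 3.** *Let $r_0$ be sufficiently large, let $n$ be regular, and put $r=\|w_n\|$ and $K=K(r)$. Let $\Omega$ be the event that*

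$$\|w_k-w_n\|\le r^{1-\gamma/4}\quad\text{and}\quad\|\xi(k)\|\le(r/2)^\delta\qquad\text{for all }n<k\le n+K.$$

*Then $\Omega$ fails with negligible conditional probability, $E_n\|w_k\|^2\le2r^2$ for these $k$, and*

$$\pm\big(E_nV(w_{n+K})-V(w_n)\big)\ge\tfrac12c_0Kr^{p-3}. \tag{7}$$

*The same inequality holds with $V(w_{n+K})\mathbf 1_\Omega$ in place of $V(w_{n+K})$.*

The proof is in Appendix C.

### B. Averaging over the Input

Now let $Y$ be random. The functions $I_j$ are linear in the law of $X$, so their averages over $y=Y(0)$ are the corresponding functions for $X\sim\mathcal N(0,R)$. For unit $\theta\in\mathbb R^D$ and $s^2=\theta^T\Upsilon\theta$, Gaussian conditioning gives, at $z=0$,

$$E\,\partial_zI_1=\frac{\Upsilon\theta}{\sqrt{2\pi}s^3},\qquad E\,I_2=\frac{s^2\Upsilon-\Upsilon\theta\theta^T\Upsilon}{\sqrt{2\pi}s^3}.$$

Consequently,

$$E\,\mathcal L_{Y(0)}V=\eta\sigma^3s^{-3}H_\mu V. \tag{8}$$

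**Lemma 4.** *Suppose that assumptions 1) and 2) hold and $\pm H_\mu V>0$ on the unit sphere. For suitable $c_0,c_1$, the probability that $(n,n+K]$ is not good is negligible in $K$, uniformly in $n$.*

*Proof.* The first condition in (6) follows from Gaussian tails.

The covariance $\Gamma$ of $(Y(1),\dots,Y(K))$ satisfies

$$\|\Gamma\|\le\sum_{|k|<K}\|E[Y(k)Y^T(0)]\|=o(K/\log K).$$

By Gaussian concentration [16, Thm. 5.6], a $K^{-1/2}$-Lipschitz function of this vector deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2K/2\|\Gamma\|)$. This is negligible. After scaling, the bound applies to time averages of any Lipschitz function. It also applies to

$$\Phi_B=\Big(K^{-1}\sum_k(\|Y(k)\|-B)_+^2\Big)^{1/2}.$$

Taking $B=0$ gives the second condition, with $c_1=E\|Y(0)\|^2+1$.

For the third, let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to one on $\|y\|\le2B$. The function $\chi(y)\mathcal L_yV(\theta)$ is Lipschitz in $(\theta,y)$. By a finite net, its time averages concentrate uniformly in $\theta$.

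The remainder is at most $c'(\|y\|-B)_+^2$ in modulus, with $c'$ independent of $B\ge1$. Its time average is therefore at most $c'\Phi_B^2$, and $E\Phi_B^2\to0$ as $B\to\infty$. Choose $B$ large, and let $c_0$ be half the minimum modulus of (8) on the sphere. ∎

### C. Mean Square Stability

*Proof of Theorem 1(a).* Since $\Lambda(\mu)<0$, the function $V=V_\mu^{p/5}$ satisfies $H_\mu V<0$ on the sphere for some $p>5$. We use Lemmas 3 and 4 with the minus sign.

If time $k$ is not regular, then $\|w_k\|$ is at most the largest of $r_0$, $\zeta_k^{1/\delta}$, and the length of the longest bad window starting at $k$. By Lemma 4, this maximum has all moments bounded uniformly in $k$. Since $\psi$ is bounded,

$$\sup_kE\big[\|w_k\|^2+V(w_{k+1});\ k\text{ not regular}\big]<\infty. \tag{9}$$

Fix $k\le n$. Set $t_0=k$ and $t_{i+1}=t_i+K(\|w_{t_i}\|)$. Stop at the first $t_i$ that is not regular or has $t_{i+1}>n$, and call this time $\tau$. Let $S_k$ be the event that $\tau$ is regular.

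At a regular $t_i$, with $r=\|w_{t_i}\|$, (7) gives

$$E_{t_i}V(w_{t_{i+1}})\le V(w_{t_i})\big(1-c(t_{i+1}-t_i)r^{-3}\big).$$

Hence, for a fixed small $\epsilon>0$,

$$\big(E_{t_i}V(w_{t_{i+1}})\big)^{3/p}\le V(w_{t_i})^{3/p}-\epsilon(t_{i+1}-t_i).$$

The map $u\mapsto(u^{3/p}+a)^{p/3}$ is concave and increasing for $a\ge0$. By Jensen's inequality,

$$Z_i=\big(V(w_{t_i})^{3/p}+\epsilon(t_i-k)\big)^{p/3}$$

is a supermartingale up to $\tau$; compare [14]. Its stopped value $Z$ thus satisfies $E_kZ\le V(w_k)$.

On $S_k$ we have $n-k+1\le\tau-k+\|w_\tau\|^3$, so $Z^{3/p}\ge c(n-k+1)$. Therefore

$$\|w_\tau\|^2\le c'Z^{2/p}\le c'Z\,(n-k+1)^{-(p-2)/3}.$$

Lemma 3 at time $\tau$ now gives

$$E_k[\|w_n\|^2;S_k]\le c'V(w_k)(n-k+1)^{-(p-2)/3}. \tag{10}$$

Starting from time $0$, advance by $K(\|w_t\|)$ from each regular time $t$ and by one from any other time. This shows that either $n$ is not regular, or $S_k$ occurs for some $k\le n$ such that $k=0$ or $k-1$ is not regular. By (9) and (10),

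$$E\|w_n\|^2\le c'+c'\sum_{j\ge1}j^{-(p-2)/3},$$

which is finite because $p>5$. ∎

### D. Mean Square Instability

Let $\mathcal G_k(a)$ be the condition that every window $(k+j,k+j+K]$ with $j\ge0$ and $K\ge(a+j)^{1/2}$ is good. Put $J=2m+1$. The next lemma again treats $Y$ as a fixed sequence.

**Lemma 5.** *Let the noise have unbounded support. Let $V$ be positive and homogeneous of degree $p\in[1,5]$, and use the plus sign in (6). Given $B$, for every sufficiently large $a$ there are $c,c'>0$ with the following property.*

*Suppose that $\|w_k\|$, $\zeta_k$ and $\|Y(k+1)\|,\dots,\|Y(k+J)\|$ are at most $B$, and that $\mathcal G_{k+J}(a)$ holds. Then for each $n\ge k+J$ there is an event $S$ with $E_k[\|w_n\|^p;S]\ge c$, on which*

$$\|w_j\|\ge\tfrac13(a+j-k-J)^{1/4}\quad(k+J\le j\le n),\qquad \|w_n\|\le c'(n-k)^{1/(3-\gamma)}. \tag{11}$$

*Proof.* Let $\bar V$ be the maximum of $V$ on the unit sphere. Choose $a_1>B$ such that $V(w)\ge2\bar Va^{p/4}$ whenever $\|w\|\ge a_1$.

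*Reaching a distant point.* We first show that, with conditional probability bounded below,

$$a_1<\|w_{k+J}\|<a_1+1,\qquad\zeta_{k+J}<1. \tag{12}$$

Take $v^\circ\ne0$ in the support of the noise. Since $D\ge2$, there is an $X^\circ$ in the range of $P$, orthogonal to $w_k-\varepsilon_w$, with

$$\|w_k+\eta\psi(v^\circ)X^\circ\|=a_1+\tfrac12.$$

Since $\Sigma$ is nonsingular, we can choose $\xi(k+1),\dots,\xi(k+m+1)$ so that $X(k+m+1)=X^\circ$. Set the next $m$ innovations to zero, and set $v(k+m+1)=v^\circ$. Let the other $2m$ noise values tend to infinity in modulus within the support. Their updates then tend to zero, so (12) eventually holds.

The conditions (12) are open, so they have positive probability. By Fatou's lemma, this probability is lower semicontinuous in $w_k$, the last $m$ innovations and the $J$ values of $Y$. Compactness gives a uniform lower bound.

*Staying away.* Shift time so that $k+J=0$, and assume (12). Set $t_0=0$, $t_{i+1}=t_i+K(\|w_{t_i}\|)$, and

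$$Z_i=V(w_{t_i})-\bar V(a+t_i)^{p/4}.$$

Call the run *alive* at $t_i$ if $Z_0,\dots,Z_i$ are positive and the event $\Omega$ of Lemma 3 occurred in every earlier block. In that case $r=\|w_{t_i}\|$ satisfies $r^4>a+t_i$ and $\zeta_{t_i}\le r^\delta$. Thus $t_i$ is regular, by $\mathcal G_0(a)$.

Over the next block, of length $K$, the term $(a+t_i)^{p/4}$ grows by at most $K^{p/4}$ if $p\le4$, and by $O(Kr^{p-4})$ if $p>4$. Both are $o(Kr^{p-3})$. By Lemma 3, $Z_i\mathbf 1_{\rm alive}$ is therefore a submartingale when $a$ is large.

Stop at the first $t_i$ at which the run is dead or $t_{i+1}>n$, and call this time $\tau$. Optional stopping gives

$$E_0[V(w_\tau);\text{alive}]\ge Z_0\ge\bar Va^{p/4}.$$

Let $S$ be the event that (12) holds, the run is alive at $\tau$, and $\Omega$ also occurs in the block starting at $\tau$. The last requirement has conditional probability at least $1/2$ and gives $\|w_n\|\ge\|w_\tau\|/2$. This proves the moment bound.

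On $S$, throughout a block that starts at radius $r$, we have $r/2\le\|w_j\|\le2r$ and $a+j\le2r^4$. This gives the first part of (11). A completed block that starts at radius $r$ lasts at least $r^{3-\gamma}$ steps, which together with (12) gives the second part. ∎

*Proof of Theorem 1(b).* Since $\Lambda(\mu)>0$, the function $V=V_\mu^{p/5}$ satisfies $H_\mu V>0$ on the sphere for some $p\in(4,5)$. Take $\gamma\le\min(1/8,5-p)$.

Suppose that the MSD is bounded. Choose $B$ so that the size conditions of Lemma 5 hold with probability at least $3/4$ for every $k$. By Lemma 4 and a union bound, we can choose $a>(3B)^4$ so large that $\mathcal G_{k+J}(a)$ also has probability at least $3/4$.

Let $S_k$ be the intersection of these two events with the event of Lemma 5. The upper bound in (11) gives

$$E[\|w_n\|^2;S_k]\ge c(n-k)^{-(p-2)/(3-\gamma)}\ge\frac{c}{n-k}.$$

On $S_k$ we have $\|w_k\|\le B$, while $\|w_j\|>B$ for $k+J\le j\le n$. The events $S_0,S_J,S_{2J},\dots$ are therefore disjoint. Summing over them gives $E\|w_n\|^2\ge c\log n$ for large $n$, a contradiction. ∎

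## IV. Instability under Logarithmic Memory

We now show that $o$ cannot be replaced by $O$ in assumption 2). We assume

$$\kappa:=\min_jP_{jj}>1/M.$$

This includes the linear-phase constraint $W_j=W_{M+1-j}$ with $M\ge3$, for which $\kappa=1/2$.

**Theorem 2.** *Let $\kappa>1/M$. Fix any $\eta,\sigma>0$, any $W^*$ and feasible $W(0)$, and any noise law with unbounded support. There is a stationary zero-mean Gaussian signal $u$ with*

$$E[u(k)u(0)]=O(1/\log k)$$

*whose delay-line vectors $X(n)=[u(n),\dots,u(n-M+1)]^T$ satisfy assumption 1) with $R=\lambda I$ for some $\lambda\in[1,2]$, and for which, under assumption 3), $\sup_nE\|w_n\|^2=\infty$.*

For such an $R$, we have $\eta_c\ge2\sqrt2/(D-1)$, whereas $\eta$ may be arbitrarily small. The construction has two steps. A large periodic offset destabilizes the filter, and logarithmic memory produces that offset for $n$ steps with probability decaying only as a small power of $n$.

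### A. A Destabilizing Offset

Let $N$ be any finite moving average with $\Sigma=\lambda I$ and $1\le\lambda\le2$. For $V(w)=\|w\|$ and unit $\theta\in\mathbb R^D$, (4) becomes

$$\mathcal L_yV(\theta)=\frac{\eta\sigma^3}{\sqrt\lambda}\,e^{-(\theta^Ty)^2/2\lambda}\Big[\mu\big((D-1)\lambda+\|Py\|^2-(\theta^Ty)^2\big)-1\Big]. \tag{13}$$

Put $h_-=(b/\sqrt M+1)^2$ and $h_+=(b\sqrt\kappa-1)^2$. Since $\kappa>1/M$, we can fix a large $b$, independent of $N$, such that

$$h_+-h_-\ge2/\mu+4\log(2M).$$

Let $\mathbf e_{j(n)}$ be the standard basis vector of $\mathbb R^M$ with $j(n)-1\equiv n\pmod M$. Consider a fixed sequence $Y$ with

$$\|Y(n)-b\,\mathbf e_{j(n)}\|\le1\qquad(n\ge1). \tag{14}$$

Then $\|PY(n)\|^2\ge h_+$ for all $n$. We estimate (13) over any $M$ consecutive times, omitting the factor $\eta\sigma^3/\sqrt\lambda$.

Some coordinate of $\theta$, viewed in $\mathbb R^M$, has square at most $1/M$. At the corresponding time, $(\theta^Ty)^2\le h_-$ and the bracket is at least one. That term is at least $e^{-h_-/2\lambda}$.

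A negative term has bracket at least $-1$ and requires $(\theta^Ty)^2\ge h_+-1/\mu$. Its modulus is therefore at most $e^{-h_-/2\lambda}/(2M)$.

The sum over the $M$ times is thus positive, uniformly in $\theta$ and $Y$. Hence all sufficiently long windows are good with the plus sign. Apply Lemma 5 with $p=1$ and $k=0$, on an event where $\zeta_0$ is bounded. Multiplying its moment bound by the lower bound in (11) gives

$$E[\|w_n\|^2\mid Y]\ge c_N\,n^{1/4}\qquad(n\ge J), \tag{15}$$

where $c_N>0$ may depend on $N$ but not on $n$ or $Y$. Later inputs do not affect $w_n$, so (14) is needed only up to time $n$.

### B. Construction of the Input

Let $\xi_0,\xi_1,\dots$ be independent scalar standard white Gaussian sequences. Define $u=\xi_0+\sum_{i\ge1}u_i$, where

$$u_i(n)=\sqrt{\rho_i/n_i^3}\ \sum_{j=0}^{n_i^3-1}\xi_i(n-Mj),\qquad \rho_i=\frac{8(b+1)^2}{\log n_i}.$$

The integers $n_i$ will be chosen inductively, with $\rho_1\le1/2$ and $\rho_{i+1}\le\rho_i/2$.

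The covariance of $u_i$ is at most $\rho_i$, and it vanishes unless the lag is a multiple of $M$ smaller than $Mn_i^3$. Hence $R=\lambda I$ with $\lambda\in[1,2]$, for $u$ and for each of its partial sums. In particular, $W_{opt}$ is the same for all of them. The covariance of $u$ at lag $k\ge1$ is at most $2\rho_i$, where $i$ is the first index with $Mn_i^3>k$. This is $O(1/\log k)$. The component $\xi_0$ ensures assumption 1).

Suppose that $n_1,\dots,n_{i-1}$ have been chosen. Let $N$ be the delay-line vector of $\xi_0+u_1+\dots+u_{i-1}$, which is a finite moving average. Let $Y$ be the delay-line vector of $u_i$.

For $2-M\le n\le n_i$, write

$$u_i(n)=G_{n\bmod M}+g(n),$$

where $G_l$ collects the terms common to all such $n$ in residue class $l$. The $G_l$ are independent of each other and of $g$. For large $n_i$, their variances lie in $[\rho_i/2,\rho_i]$, and each $g(n)$ has variance at most $n_i^{-2}$.

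Put $\epsilon=1/(2\sqrt M)$. For large $n_i$, Chebyshev's inequality shows that, with probability at least $1/2$, all $|g(n)|$ and all $|G_l|$ with $l\ne0$ are at most $\epsilon$. Independently of this,

$$\Pr\{|G_0-b|\le\epsilon\}\ge c\,e^{-(b+1)^2/\rho_i}=c\,n_i^{-1/8}.$$

Together these events imply (14) up to time $n_i$. By (15), the input $\xi_0+u_1+\dots+u_i$ gives

$$E\|w_{n_i}\|^2\ge c\,c_N\,n_i^{1/8}.$$

Since $c_N$ depends only on the earlier choices, we can take $n_i$ so large that the right side exceeds $2i$.

The vector $w_{n_i}$ is a continuous function of finitely many inputs and noise values. By Fatou's lemma, there is an $\epsilon_i>0$ such that adding any independent stationary zero-mean Gaussian signal of variance at most $\epsilon_i$ leaves this MSD above $i$. We require $2\rho_{i+1}\le\epsilon_i$ at the next stage. Then the full input $u$ gives $E\|w_{n_i}\|^2>i$ for every $i$, which proves Theorem 2. ∎

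## V. Conclusion

For Gaussian inputs with a nonsingular finite-memory component and noise of unbounded support, the independence assumption gives the exact mean square stability limit of CMCC whenever the correlation is $o(1/\log k)$. At correlation $O(1/\log k)$, any prescribed step-size can fail.

We have not decided stability at $\eta=\eta_c$, and our instability proofs do not cover bounded noise. Inputs without a nonsingular finite-memory component, such as strictly band-limited signals, are also left open.

## Appendix A: Proof of Lemma 1

By the Cauchy–Schwarz inequality, $s^2\Upsilon-\Upsilon ww^T\Upsilon$ is positive semidefinite with kernel spanned by $w$. On functions homogeneous of degree five, $H_\mu$ therefore induces an elliptic operator on the sphere, which is connected since $D\ge2$.

We use the standard Perron–Frobenius theorem for an elliptic operator $H$ with smooth coefficients on a compact connected manifold, as applied in [15]. It gives a real eigenvalue $\Lambda$ with a smooth positive eigenfunction, and $e^{t(H-\Lambda)}1$ converges to a positive multiple of that eigenfunction. This defines $\Lambda(\mu)$ and $V_\mu$.

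For positive $U$ homogeneous of degree five, examining the extrema of $U/V_\mu$ gives

$$\min\frac{H_\mu U}{U}\le\Lambda(\mu)\le\max\frac{H_\mu U}{U}. \tag{16}$$

In particular, $\Lambda$ is continuous. For $U=\|w\|^5$,

$$H_\mu U=5\|w\|^3s^2\Big[\mu\big(\operatorname{tr}\Upsilon-\|\Upsilon w\|^2/s^2\big)-1\Big].$$

Thus $\Lambda$ has a zero, and every zero obeys the first pair of bounds in (3).

*Uniqueness of the zero.* In an eigenbasis $(\mathbf e_i)$ of $\Upsilon$, with coordinates $w^i$, the operator $H_\mu$ generates the linear Itô equation

$$dw=-\Upsilon w\,dt+\sum_{i<j}\sqrt{2\mu\lambda_i\lambda_j}\,(w^i\mathbf e_j-w^j\mathbf e_i)\,dB_{ij},$$

where the $B_{ij}$ are independent Brownian motions. The moment $E\|w(t)\|^5$ is convex in the initial point and even in each of its coordinates. So is its normalized limit $V_\mu$. Hence $w^i\partial_iV_\mu\ge0$ for each $i$, and

$$(\Upsilon w)^T\nabla V_\mu\ge5\lambda_DV_\mu>0.$$

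If $\Lambda(\mu)=0$, then $H_{\mu'}V_\mu=(\mu'/\mu-1)(\Upsilon w)^T\nabla V_\mu$. By (16), $\Lambda(\mu')$ has the sign of $\mu'-\mu$.

*The factor of two.* Put

$$\alpha_i=\mu\lambda_i,\qquad\beta_i=\frac1{1+\alpha_i},\qquad F(\mu)=\sum_i\alpha_i\beta_i,\qquad q=\sum_i\beta_i(w^i)^2.$$

Direct differentiation gives $H_\mu q=2s^2(F(\mu)-1)$ and

$$H_\mu q^{5/2}=5q^{3/2}s^2\Big[F(\mu)-1+\frac3q\min_{z\in\mathbb R}\sum_i\alpha_i(\beta_i-z)^2(w^i)^2\Big]. \tag{17}$$

If $F(\mu)>1$, this is positive. Hence $\eta_c\le\bar\eta$.

Suppose instead that $F(2\mu)\le1$, that is,

$$\sum_{i\ge2}\frac{2\alpha_i}{1+2\alpha_i}\le\frac1{1+2\alpha_1}.$$

Then $4\alpha_1\alpha_i\le1$ for $i\ge2$. So $\tau_i=(\alpha_1-\alpha_i)/(1+\alpha_1)$ satisfies $0\le\tau_i\le1/(1+2\alpha_i)$. Multiplying the last display by $(1+2\alpha_1)\beta_1$ gives

$$1-F(\mu)=\beta_1-\sum_{i\ge2}\alpha_i\beta_i\ \ge\ \sum_{i\ge2}\alpha_i\beta_i\Big(1+\frac{2\tau_i}{1+2\alpha_i}\Big)\ \ge\ 3\sum_{i\ge2}\alpha_i\beta_i\tau_i^2.$$

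Take $z=\beta_1$ in (17). Since $\beta_i-\beta_1=\beta_i\tau_i$, the last term in the bracket is at most $3\max_i\alpha_i\beta_i\tau_i^2$. Thus (17) is nonpositive, and $\eta_c\ge\bar\eta/2$. ∎

## Appendix B: Proof of Lemma 2

Take $n=0$. The event that $\|\xi(k)\|>r^\delta$ for some $1\le k\le L$ has negligible probability. All quantities below have polynomially bounded moments, so this event may be removed or restored at negligible cost. Outside it, $\|X(k)\|=O(r^\delta)$, and any composition of at most $L$ of the maps $T_k$ moves a point by $O(r^\delta)$. Write

$$F(w)=V(T_Lw)-V(w),$$

so that the left side of (5) is $E_0F(w_{L-1})$.

*1) A single update.* Let $w$ be deterministic with $\|w-w_0\|=O(r^\delta)$. Put $\omega=w-\varepsilon_w$ and $\theta=\omega/\|\omega\|$. Changing variables to $t=e_L(w)$ gives

$$E[\psi(e_L(w))x(L)]=\frac1{\|\omega\|}E\int\psi(t)\,I_1\Big(\theta,y,\frac{v-t}{\|\omega\|}\Big)dt .$$

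The second moment has the same form, with $\psi^2$ and $I_2$. We have

$$\int\psi=0,\qquad\int t\psi(t)\,dt=\sqrt{2\pi}\sigma^3,\qquad\int\psi^2=\tfrac12\sqrt\pi\sigma^3.$$

Expanding around $z=v/\|\omega\|$, we find

$$E[\psi x]=-\frac{\sqrt{2\pi}\sigma^3}{\|\omega\|^2}E\,\partial_zI_1+O^*(r^{-3}),\qquad E[\psi^2xx^T]=\frac{\sqrt\pi\sigma^3}{2\|\omega\|}E\,I_2+O^*(r^{-2}),$$

with $\partial_zI_1$ and $I_2$ evaluated at that point. Moving $z$ to zero changes their expectations by $O(\vartheta(r)(1+\|y\|^2))$. Replacing $\theta$ by $w_0/\|w_0\|$ changes them by $O^*(r^{-1})$.

The same change of variables gives $E\|\psi x\|^3=O^*(r^{-1})$. Taylor's formula for $V$ now shows that $EF(w)$ has the form of the right side of (5).

*2) Three large updates are rare.* For unit $\theta$, the vector $(\theta^TN(k))_{m<k\le L}$ has nonsingular covariance. To see this, let $j_0$ be the first index with $A_{j_0}^T\theta\ne0$. In a nontrivial linear combination whose last time is $k_0$, the innovation $\xi(k_0-j_0)$ has a nonzero coefficient. By compactness, the smallest eigenvalue is bounded below uniformly in $\theta$. This vector is also independent of the past at time $0$.

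Call $k$ a *hit* if $|e_k(w_0)|\le r^{3\delta}$. Any $j\le3$ specified times in $(m,L]$ are all hits with probability $O^*(r^{-j})$. If $k$ is not a hit, then $|e_k(w)|\ge r^{3\delta}/2$ for all $w$ within $O(r^\delta)$ of $w_0$, so $T_k$ moves these points negligibly. This already proves the second-moment assertion of the lemma.

Now write

$$F(w_{L-1})=F(w_m)+\sum_{m<k<L}\big[F(T_kw_m)-F(w_m)\big]+\mathcal R. \tag{18}$$

On the relevant ball, $F$ and the $T_k$ have Lipschitz constants polynomial in $r$. Hence $\mathcal R$ is negligible unless $L$ and at least two times in $(m,L)$ are hits. Since $\mathcal R=O^*(r^{p-1})$, we obtain $E_0|\mathcal R|=O^*(r^{p-4})$.

The pair $(N(L),v(L))$ is independent of the past at time $2m$. Step 1 therefore evaluates the first term of (18). It also shows that each summand with $k\le2m$ has expectation within the error terms of (5).

*3) Two correlated updates cancel.* Let $2m<k<L$. The data $N$ and $v$ at times $k$ and $L$ are independent of the past at time $m$, so we may treat $w=w_m$ as deterministic.

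The summand in (18) is negligible unless both $k$ and $L$ are hits, which has probability $O^*(r^{-2})$. Linearizing $V$ at $w$ has error $O^*(r^{p-2})$. The expectation of the summand is thus

$$\eta\nabla V(w)^TE\,h+O^*(r^{p-4}),$$

where

$$h(\mathbf t;x,x')=\big[\psi\big(t_2-\eta\psi(t_1)x^Tx'\big)-\psi(t_2)\big]x'$$

is evaluated at $\mathbf t=(e_k(w),e_L(w))$, $x=x(k)$ and $x'=x(L)$.

With $\omega,\theta$ as in Step 1, let $\phi_2$ be the density of $\mathbf z=(\theta^TX(k),\theta^TX(L))$. For fixed $\mathbf t$, put

$$I(\mathbf t,\mathbf z)=\phi_2(\mathbf z)\,E[h(\mathbf t;x(k),x(L))\mid\mathbf z].$$

With $\mathbf v=(v(k),v(L))$, a change of variables gives

$$E\,h=\frac1{\|\omega\|^2}E\int_{\mathbb R^2}I\Big(\mathbf t,\frac{\mathbf v-\mathbf t}{\|\omega\|}\Big)d\mathbf t. \tag{19}$$

The first update only translates the argument of the second. Thus $\int h\,dt_2=0$, and $\int I(\mathbf t,\mathbf z)\,d\mathbf t=0$ for every fixed $\mathbf z$.

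Since $\psi$ and its derivatives decay rapidly, $h$ and its gradient in $(x,x')$ are bounded by $(1+\|\mathbf t\|)^{-4}$ times a polynomial of absolute degree in $\|x\|+\|x'\|$. Given $\mathbf z$, the pair $(x(k),x(L))$ is Gaussian, with bounded covariance that does not depend on $\mathbf z$. Its mean is $O(r^\delta)$ plus a bounded linear function of $\mathbf z-E\mathbf z$, by the nonsingularity in Step 2. The factor $\phi_2$ absorbs powers of $\mathbf z-E\mathbf z$, so

$$\sup_{\mathbf z}\|\nabla_{\mathbf z}I(\mathbf t,\mathbf z)\|=O^*(1)\,(1+\|\mathbf t\|)^{-4}.$$

Subtracting $I(\mathbf t,\mathbf v/\|\omega\|)$ inside (19) gives $E\,h=O^*(r^{-3})$. The summand therefore contributes $O^*(r^{p-4})$, which proves (5). ∎

## Appendix C: Proof of Lemma 3

Take $n=0$, and let $\tau\ge1$ be the first time at which a condition defining $\Omega$ fails. For $L\le k\le K$, Lemma 2 applies at time $k-L$ on $\{\tau>k-L\}$.

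Let $\Delta_k$ equal $w_k-w_{k-1}$ if $\tau>k-L$ and $\|\xi(j)\|\le r^\delta$ for $k-L<j\le k$. Otherwise let $\Delta_k=0$. Applying Lemma 2 to the coordinate functions gives

$$\|\Delta_k\|=O^*(1),\qquad E_{k-L}\Delta_k=O^*(r^{-2}),\qquad E_{k-L}\|\Delta_k\|^2=O^*(r^{-1}).$$

The conditional means sum to $O^*(r^{1-\gamma})$. Along each residue class modulo $L$, the centered terms form a martingale with total conditional variance $O^*(r^{2-\gamma})$.

Freedman's inequality [17] states that a real martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $\nu$, reaches modulus $t$ with probability at most $2\exp(-t^2/(2\nu+2bt))$. Apply it to each coordinate and residue class. Except with negligible probability, all partial sums of the $\Delta_k$ then have norm at most $r^{1-\gamma/4}/2$.

Also, except with negligible probability, $\|\xi(k)\|\le(r/2)^\delta$ throughout the window. In that case $\Delta_k=w_k-w_{k-1}$ for $L\le k\le\min(\tau,K)$, and the first $L-1$ updates are $O^*(1)$. Hence $\tau>K$, which proves the assertion about $\Omega$.

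Since $\|w_k\|\le r+c'\sum_{j\le K}\|X(j)\|$ has polynomially bounded moments, the complement of $\Omega$ contributes negligibly to every expectation in the lemma. This gives $E_0\|w_k\|^2\le2r^2$ and allows the factor $\mathbf 1_\Omega$ to be inserted.

Finally, telescope $V(w_K)-V(w_0)$. The first $L-1$ terms contribute $O^*(r^{p-1})$. For the others, use (5) on $\{\tau>k-L\}$, where replacing $w_{k-L}$ by $w_0$ costs $O^*(r^{p-3-\gamma/4})$. The second condition in (6) bounds the sum of the errors involving $\vartheta$ by $O(\vartheta(r)Kr^{p-3})$. Therefore

$$E_0V(w_K)-V(w_0)=\sum_{k=1}^K\mathcal L_{Y(k)}V(w_0)+o(Kr^{p-3}),$$

uniformly over good windows. The third condition in (6) and homogeneity give (7). ∎
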